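# The Cost of Bounded Coupling Heterogeneity in Coordinated Tracking over Switching Directed Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much can be gained from heterogeneous coupling in the observer-based intermittent tracking protocol of Zhang, Jiang and Wang. The network has $N$ followers and switches arbitrarily, with no prescribed dwell time, among the directed trees rooted at the leader. The coupling gains depend only on the current tree and lie in $[1/S,1]$, where $S>1$. First, explicit gains are shown to guarantee the network convergence rate $S^{-N/(S-1)}/(4S)$. Second, for gains that do not use agent labels, the best worst-case rate is shown to be $S^{-(1+o(1))N/S}$ as $S\to\infty$ and $N/S\to\infty$. For such gains, a polynomial rate requires $S=\Omega(N)$. Then, for arbitrary topology-dependent gains, the best rate is shown to be $S^{-\Theta(N/S)}$ when $S\ge2$ and $N$ exceeds a constant multiple of $S\ln S$. Gains that remember earlier topologies avoid the factor $\ln S$ in the exponent. Finally, the bounds are converted into conditions on the feedback gain and the communication rate of the original protocol.

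## I. Introduction

Coordinated tracking requires the followers of a multi-agent system (MAS) to reproduce the trajectory of a leader, even when links change and communication is interrupted. For directed switching networks, the usual analysis combines several Lyapunov functions with a dwell-time condition [2], [3]. Recent work gives sufficient conditions for unstable agents over jointly connected networks [4] and for Lipschitz agents with randomly failing links [5].

Zhang, Jiang and Wang [1] give each follower its own coupling gain and let that gain change with the topology. Since a common factor can be moved into the feedback matrix, the added resource is the ratio $S$ between the largest and the smallest gain. We call this ratio the *spread*. To know how far their framework can be improved, one must know what the best gains of spread $S$ achieve.

Two extremes are known. Averaging over switching graphs can take exponential time, and worst-case estimates are available for prescribed or adversarial weights [6]–[9]. On the other hand, weights with a common, well-conditioned Perron vector give polynomial bounds [10]. Polynomial time is also possible if agents gather values over many rounds before averaging [9], which is outside the protocol of [1]. To our knowledge, the intermediate problem has not been solved: a designer chooses the gains for each graph, subject to a bound on their spread, and the switching is chosen afterwards. A lower bound on the convergence time must then hold against every design.

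This article solves that problem for directed trees, with no prescribed dwell time. Each fixed tree has all eigenvalues of its grounded Laplacian equal to one, so the exponential slowdown is caused by switching. The contributions are as follows.

1. An explicit rule of spread $S>1$ guarantees the rate $S^{-N/(S-1)}/(4S)$ (Theorem 1).
2. Its exponent is asymptotically optimal, including the leading constant, among label-independent rules when $S\to\infty$ and $N/S\to\infty$ (Theorem 2).
3. Its exponent is optimal up to an absolute constant among all topology-dependent rules when $S\ge2$ and $N/(S\ln S)$ is large enough (Theorem 3). Memory of past topologies removes a logarithmic factor (Proposition 1).
4. For unstable linear agents, the negative results give lower bounds on the product of feedback gain and communication rate. For Lipschitz agents that satisfy a single-follower condition, the positive result gives a sufficient feedback gain (Corollary 2).

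## II. Graph Theory and Problem Formulation

### A. Graph Theory

Let $\mathcal T_N$ be the set of directed trees on $\{0,1,\dots,N\}$ rooted at the leader $0$. In a tree $T$, follower $i$ receives information from its parent $p(i)$. The number of followers in the subtree rooted at $i$, including $i$, is $s_i(T)$. The matrix $H(T)$, written $L+D$ in [1], acts by
$$(H(T)\xi)_i=\xi_i-\xi_{p(i)},\qquad \xi_0=0 .$$

A *shape* is a rooted tree with $N$ non-root positions. A *labelling* places the followers bijectively on these positions and produces a member of $\mathcal T_N$.

*Assumption 1:* The topology $T(t)\in\mathcal T_N$ is piecewise constant, with finitely many switches in each bounded interval.

*Definition 1:* Let $\theta=1/S$. A *rule of spread $S$* assigns to every $T\in\mathcal T_N$ a matrix $\Gamma(T)=\operatorname{diag}(\gamma_1(T),\dots,\gamma_N(T))$ with $\theta\le\gamma_i(T)\le1$. The rule is *anonymous* if $\gamma_{\pi(i)}(\pi T)=\gamma_i(T)$ for every permutation $\pi$ of the followers.

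Thus the spread is measured over all followers and all topologies. An anonymous rule may use the entire current tree, but not the names of the agents.

### B. Problem Formulation

The agents and observers are those of [1]:
$$\dot x_0=Ax_0+f(x_0),\qquad \dot x_i=Ax_i+f(x_i)+Bu_i,\qquad y_i=Cx_i, \tag{1}$$
$$\dot{\hat x}_i=A\hat x_i+f(\hat x_i)+Bu_i+\bar G(C\hat x_i-y_i). \tag{2}$$
With $\hat x_0=x_0$ and $0<\delta\le w$, the protocol is
$$u_i(t)=\begin{cases}\gamma_i(T(t))\,K(\hat x_{p(i)}-\hat x_i),& t\in[kw,kw+\delta),\\ 0,& t\in[kw+\delta,(k+1)w).\end{cases} \tag{3}$$
We give the leader link the same diffusive sign as the other links. The topology may switch within a communication interval, as in Example 1 of [1]. *Tracking* means that $e_i=x_i-x_0\to0$ for all $i$ and all initial conditions.

*Assumption 2:* The function $f$ is globally Lipschitz.

The effect of the network is described by
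$$\dot\xi=-\Gamma(T(t))H(T(t))\,\xi , \tag{4}$$
whose transition matrix $\Phi(t,t_0)$ is entrywise nonnegative.

*Definition 2:* The *worst-case rate* $r(\gamma)$ is the supremum of the numbers $\rho$ such that $\mathrm e^{\rho t}\|\Phi(t,0)\|_\infty$ is bounded for every switching signal.

For a probability distribution $\mu$ on $\mathcal T_N$, put $H_\mu=\mathbb E_\mu[\Gamma(T)H(T)]$. The matrix $I-H_\mu$ is substochastic. Its spectral radius is less than one because the leader reaches every follower. Define
$$\bar r(\gamma)=\min_\mu\big(1-\operatorname{spr}(I-H_\mu)\big)>0 .$$
By the Perron–Frobenius theorem, $\bar r(\gamma)$ is a real eigenvalue of a minimizing $H_\mu$.

**Lemma 1.** Every rule has the following properties.

(i) $r(\gamma)\le\bar r(\gamma)$.

(ii) Let $z\in[0,1]^N$ have a zero entry, put $z_0=1$, and define the *drift* $D_i=\mathbb E_\mu[\gamma_i(z_{p(i)}-z_i)]$. If $D_i\le0$ whenever $z_i>0$, and $D_i\le\rho$ whenever $z_i=0$, then $\bar r(\gamma)\le\rho$.

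*Proof.* (i) Take a minimizing $\mu$. In each unit of time, run $j$ times through its support, with time shares $\mu$. By the Lie product formula, $\Phi(1,0)\to\exp(-H_\mu)$ as $j\to\infty$. Each of these period maps has spectral radius at most $\mathrm e^{-r(\gamma)}$, and the limit has the eigenvalue $\mathrm e^{-\bar r(\gamma)}$.

(ii) A zero entry has nonnegative drift, so $\rho\ge0$. The nonzero vector $\xi=\mathbf 1-z\ge0$ satisfies $(H_\mu\xi)_i=D_i\le\rho\xi_i$. Hence $(I-H_\mu)\xi\ge(1-\rho)\xi$, which gives $\operatorname{spr}(I-H_\mu)\ge1-\rho$. ∎

All negative results below are bounds on $\bar r$. They are therefore witnessed by periodic signals with a positive, possibly small, dwell time. They also hold for any family of topologies containing $\mathcal T_N$, such as all graphs with a leader-rooted spanning tree.

We will use Hölder's inequality in the form
$$\Big(\prod_{n=1}^{\ell}\sum_a b_{a,n}\Big)^{1/\ell}\ge\sum_a\Big(\prod_{n=1}^{\ell}b_{a,n}\Big)^{1/\ell},\qquad b_{a,n}\ge0. \tag{5}$$

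## III. Stability Analysis

### A. An Achievable Rate

Consider the anonymous rule
$$\gamma_i(T)=\theta+(1-\theta)\,\frac{s_i(T)}N . \tag{6}$$
The vector $(s_i)=(H^{\mathsf T})^{-1}\mathbf 1$ is the standard diagonal Lyapunov weight for a directed graph [11]. Using it alone can require spread $N$. To measure the effect of the floor $\theta$, we use a weighted sum of sorted coordinates. Such sums appear in [12]; here the coordinates are logarithmic distances from a decaying envelope.

**Theorem 1.** Let $S>1$. Under Assumption 1, rule (6) gives
$$\|\Phi(t,t_0)\|_\infty\le2\mathrm e^{-\rho_*(t-t_0)}\quad(t\ge t_0),\qquad \rho_*=\frac{S^{-N/(S-1)}}{4S}.$$

*Proof.* We may take $t_0=0$. Let $\xi(0)=\mathbf 1$, so that $\|\Phi(t,0)\|_\infty=\max_i\xi_i(t)$. This maximum is nonincreasing. Define
$$\dot U=-\tfrac\theta2\big(U-\max_i\xi_i\big),\qquad U(0)=2 .$$
Then $U-\max_i\xi_i\ge\mathrm e^{-\theta t/2}>0$. Put $z_i=1-\xi_i/U\in(0,1]$, $z_0=1$ and $m=\min_i z_i$. We have $\dot U=-\theta mU/2$ and
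$$\dot z_i=\gamma_i(z_{p(i)}-z_i)-\tfrac\theta2\,m(1-z_i).$$
Write $R_i=z_{p(i)}/z_i$. Since $m\le z_{p(i)}$,
$$\frac{d}{dt}\ln z_i\ge(\gamma_i-\theta)(R_i-1)+\frac\theta2R_i-\theta. \tag{7}$$
The inequalities $R-1\ge\ln R$ and $R/2\ge(\ln R)_+$ now give
$$\frac{d}{dt}\ln z_i\ge(1-\theta)\frac{s_i}{N}\ln R_i+\theta(\ln R_i)_+-\theta. \tag{8}$$

Order the followers' values as $z_{(1)}\le\dots\le z_{(N)}$, set $z_{(N+1)}=1$, and let $\Delta_j=\ln(z_{(j+1)}/z_{(j)})$. Let $\mathcal A$ be a set of $k$ followers with the smallest values.

On the path from the leader to a follower $j$, split the members of $\mathcal A$ into maximal consecutive runs. The sum of $\ln R_i$ over a run telescopes. It is nonnegative, because the node preceding the run has value at least $z_{(k+1)}$. If $j\in\mathcal A$, the last run contributes at least $\ln(z_{(k+1)}/z_j)$. Follower $i$ lies on exactly $s_i$ of these $N$ paths, so
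$$\sum_{i\in\mathcal A}s_i\ln R_i\ge\sum_{j\in\mathcal A}\ln\frac{z_{(k+1)}}{z_j}=\sum_{j\le k}j\Delta_j .$$
The path to a member of $\mathcal A$ of value $m$ also gives $\sum_{i\in\mathcal A}(\ln R_i)_+\ge\sum_{j\le k}\Delta_j$.

The function $F_k=\sum_{j\le k}\ln z_{(j)}$ is a minimum of finitely many locally Lipschitz functions. At almost every time, its derivative equals that of any function attaining the minimum. With $\varphi_j=\theta+(1-\theta)j/N$, inequality (8) therefore yields
$$\dot F_k\ge\sum_{j\le k}(\varphi_j\Delta_j-\theta).$$
Multiply by $\varphi_k^{-1}-\varphi_{k+1}^{-1}\ge0$ for $k<N$ and by $\varphi_N^{-1}$ for $k=N$, and add. Note that
$$\theta\sum_{j=1}^N\varphi_j^{-1}\le\int_0^1\frac{\theta N\,du}{\theta+(1-\theta)u}=\frac{N\ln S}{S-1}=:E.$$
The function $V=\sum_j\varphi_j^{-1}\ln z_{(j)}$ consequently satisfies
$$\dot V\ge\ln(1/m)-E,\qquad V\le0,\qquad V(0)\ge-SE\ln2. \tag{9}$$

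For $t\ge SE$, (9) shows that the average of $\ln(1/m)$ on $[0,t]$ is at most $E+\ln2$. Jensen's inequality gives $\int_0^t m\ge t\mathrm e^{-E}/2$. Hence
$$\max_i\xi_i(t)\le U(t)\le2\exp\big(-t\mathrm e^{-E}/(4S)\big).$$
For $t<SE$, the last expression exceeds one, since $E\mathrm e^{-E}/4<\ln2$. It therefore bounds $\max_i\xi_i(t)$ in that case too. ∎

### B. Two Obstructions

The first lemma shows that a rule with a good rate cannot give large gains to many parallel paths. If it did, the switching could use those paths to carry errors back against the flow from the leader.

A shape has a *trunk of length $\ell$* if a directed path leads from the root through $\ell$ positions to one further position, called the *hub*.

**Lemma 2.** Consider a shape with a trunk of length $\ell$. Suppose that $M$ disjoint directed paths, each with $\ell$ positions, lie strictly below the hub, and that no position on one path is an ancestor of a position on another. Label the shape uniformly at random, and let $\gamma_v$ be the gain at position $v$. Then every rule satisfies
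$$\frac1{M\ell}\sum_{v\text{ on the paths}}\mathbb E\ln(M\gamma_v)\le\frac1\ell\ln\frac1{\bar r(\gamma)}. \tag{10}$$

*Proof.* Fix a labelling $T_0$. Let $W_0$ list the trunk agents from the hub upward. Let $W_1,\dots,W_M$ list the agents on the $M$ paths from top to bottom. Denote the $n$th agent of $W_b$ by $(b,n)$. For $a\ge1$, obtain $T_a$ from $T_0$ by exchanging $(0,n)$ with $(a,n)$ for every $n$.

For $a\ne b$, let $g_{ab}$ be the geometric mean of the gains of $W_b$ in $T_a$, and put $g_{aa}=0$. This matrix is irreducible. Let $\Lambda$ be its Perron root and $\mu$ its positive left Perron vector, normalized to sum to one. Choose $T_a$ with probability $\mu_a$. By (5), the numbers
$$d_{b,n}=\sum_{a\ne b}\mu_a\gamma_{(b,n)}(T_a)$$
satisfy $\prod_n d_{b,n}\ge(\Lambda\mu_b)^\ell$.

For each $b$, define $0=z_{b,0}<z_{b,1}<\dots<z_{b,\ell+1}=1$ by
$$\mu_b(z_{b,n+1}-z_{b,n})=d_{b,n}(z_{b,n}-z_{b,n-1}),\qquad 1\le n\le\ell. \tag{11}$$
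Then $z_{b,1}\le\prod_n(\mu_b/d_{b,n})\le\Lambda^{-\ell}$. Give agent $(b,n)$ the value $z_{b,n}$. Give value $0$ to the hub and to the agents strictly between the hub and the first position of any of the $M$ paths. Give all other agents value $1$.

In $T_b$, the parent of $(b,n)$ has value $z_{b,n+1}$, and the gain of $(b,n)$ is at most one. In the other trees, its parent has value $z_{b,n-1}$. Its drift is thus nonpositive by (11). Agents of value $1$ have nonpositive drift. Agents of value $0$ have zero drift, except for the hub, whose drift is at most $\Lambda^{-\ell}$. Lemma 1 gives $\bar r\le\Lambda^{-\ell}$.

By the arithmetic–geometric mean inequality, $\Lambda\mu_b\ge M\prod_{a\ne b}(\mu_ag_{ab})^{1/M}$. Multiplying over $b$ cancels the factors $\mu_b$ and gives
$$\frac1{M(M+1)}\sum_{a\ne b}\ln(Mg_{ab})\le\ln\Lambda\le\frac1\ell\ln\frac1{\bar r}.$$
If $T_0$ is uniformly labelled, so is each $T_a$. In $T_a$, the lists $W_b$ with $b\ne a$ occupy exactly the $M$ paths. Taking expectations proves (10). ∎

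The second lemma exploits small gains. Its mechanism is that of the restarting random walk in [8], repeated over several scales.

Fix integers $J,\ell\ge1$. For $1\le k\le J$, *band $k$* consists of the integers $n$ with $(k-1)\ell<n\le k\ell$. For $n$ in band $k$, write
$$n^*=\min\{(k+1)\ell,\ J\ell+1\}.$$

**Lemma 3.** Give each agent a height $h(i)\in\{0,\dots,J\ell+1\}$, with $h(0)=0$ and with the top height attained. Suppose that $h(p(i))\ge h(i)-1$ for every follower in every tree in the support of $\mu$. Suppose also that there are numbers $a_n>0$ such that every follower $i$ of height $n\in\{1,\dots,J\ell\}$ satisfies
$$\mathbb E_\mu\big[\gamma_i\mathbf 1_{\{h(p(i))\ge n^*\}}\big]\ge a_n\,\mathbb E_\mu\big[\gamma_i\mathbf 1_{\{h(p(i))=n-1\}}\big]. \tag{12}$$
Put $Q_k=\prod_{n\text{ in band }k}(1+a_n)$. Then
$$\bar r(\gamma)\le\prod_{k=1}^J(Q_k-1)^{-1}.$$

*Proof.* Define $1=Z_0>Z_1>\dots>Z_{J+1}=0$ by
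$$Z_{k-1}-Z_k=(Q_k-1)(Z_k-Z_{k+1}),\qquad 1\le k\le J.$$
Then $Z_J\le\prod_k(Q_k-1)^{-1}$. Put $\zeta_0=1$ and $\zeta_{J\ell+1}=0$. For $n$ in band $k$, put
$$\zeta_n-Z_{k+1}=\frac{\zeta_{n-1}-Z_{k+1}}{1+a_n}.$$
By induction, $\zeta_{k\ell}=Z_k$. The sequence $\zeta$ is decreasing, and
$$\zeta_{n-1}-\zeta_n=a_n(\zeta_n-\zeta_{n^*}).$$

Set $z_i=\zeta_{h(i)}$. At a height $n\in\{1,\dots,J\ell\}$, only a parent of height $n-1$ contributes positive drift. By (12), the parents of height at least $n^*$ cancel this contribution. The drift is also nonpositive at height $0$. At the top height it is at most $\zeta_{J\ell}=Z_J$. Now apply Lemma 1. ∎

### C. Optimality of the Exponent

**Theorem 2.** For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $S\ge C_\varepsilon$ and $N/S\ge C_\varepsilon$, then every anonymous rule of spread $S$ satisfies
$$r(\gamma)\le\bar r(\gamma)\le S^{-(1-\varepsilon)N/S}.$$

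*Proof.* Put $\lambda=N/S$ and fix $\sigma\in(0,1)$. All asymptotic estimates refer to $S,\lambda\to\infty$ and are uniform in the rule. We may assume $\bar r\ge S^{-\lambda}$, since otherwise the claim holds. Set
$$\ell=\lceil\lambda\ln^2S\rceil,\qquad M=\Big\lfloor\frac S{\ln^4S}\Big\rfloor,\qquad J=\Big\lfloor\frac{(1-\sigma)\ln S}{-\ln(1-\sigma)}\Big\rfloor .$$

*Step 1: the shape.* Take a trunk of length $\ell$. Attach to its hub $M$ directed paths, called legs, each with $J\ell+1$ positions. Attach $q\ell$ leaves to the end of each leg, where $q$ is the largest integer with
$$\ell+1+M\big((J+q)\ell+1\big)\le N.$$
Attach the remaining positions directly to the root. Since $N/(M\ell)\sim\ln^2S$ and $J=O(\ln S)$, we have $\theta qM\sim\lambda/\ell$.

By anonymity, the gain $g_n$ at the $n$th position of a leg depends on neither the leg nor the labelling. Apply Lemma 2 to the portions of the legs indexed by band $k$. This gives
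$$\Big(\prod_{n\text{ in band }k}g_n\Big)^{1/\ell}\le\frac{\bar r^{-1/\ell}}M\le\frac{\mathrm e^{1/\ln S}}M. \tag{13}$$

*Step 2: the heights.* Let $m_k=\lfloor M(1-\sigma)^{k-1}\rfloor$ for $1\le k\le J+2$. Because $m_{J+2}\to\infty$, we have, uniformly in $k\le J$,
$$\frac{m_{k+1}-m_{k+2}}{m_k}\to\sigma(1-\sigma). \tag{14}$$
Give leg $j$ the *cap* $k\ell$ if $m_{k+1}<j\le m_k$ with $k\le J$. Give it the cap $J\ell+1$ if $j\le m_{J+1}$. The height of its $n$th position is the smaller of $n$ and its cap.

For $1\le k\le J$, consider the legs with $m_{k+2}<j\le m_{k+1}$. On each of them, assign $q$ leaves to each height $n$ in band $k$. The parent of such a leaf has height $n^*$. All remaining positions have height $0$.

*Step 3: the switching.* Fix a labelling, and give each agent the height of its position. For $n$ in band $k$, form a class consisting of the $n$th positions of legs $1,\dots,m_k$ and the $q(m_{k+1}-m_{k+2})$ leaves of height $n$. Let $\mu$ permute the agents uniformly within each class and fix all other agents.

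An agent in class $n$ has gain $g_n$ when it is on a leg, and gain at least $\theta$ when it is a leaf. It therefore satisfies (12) with
$$a_n=\frac{\theta q\,(m_{k+1}-m_{k+2})}{m_k\,g_n}.$$
Any other agent of height $n$ has a parent of the same height, so (12) is trivial for it.

By (13) and (14), the geometric mean of the $a_n$ in each band is at least $(1-o(1))\sigma(1-\sigma)\lambda/\ell$. Since $\lambda/\ell\to0$, inequality (5) gives
$$\ln Q_k\ge(1-o(1))\,\sigma(1-\sigma)\lambda .$$
The right side tends to infinity, so the same estimate holds for $\ln(Q_k-1)$. Lemma 3 and the bound $-\ln(1-\sigma)\le\sigma/(1-\sigma)$ now yield
$$\ln(1/\bar r)\ge(1-o(1))(1-\sigma)^3\lambda\ln S .$$
Choosing $\sigma$ small completes the proof. ∎

The gain matrices in [1] may be chosen separately for each labelled topology. Such a rule can move its small gains whenever agents are exchanged, so the preceding proof does not apply. We overcome this by selecting many labellings that have small gains at the same positions. The selection uses a standard density-increment argument, as in the construction of spread set systems [13].

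**Theorem 3.** There are absolute constants $c,C_*>0$ with the following property. If $S\ge2$ and $N\ge C_*S\ln S$, then every rule of spread $S$ satisfies
$$r(\gamma)\le\bar r(\gamma)\le S^{-cN/S}.$$

*Proof.* First let $S\ge S_0$, where $S_0$ is a sufficiently large absolute constant. Put $\lambda=N/S\ge1$. We may again assume $\bar r\ge S^{-\lambda}$. Set
$$\ell=\lceil\lambda\ln^2S\rceil,\quad J=\lfloor\tfrac12\log_2S\rfloor,\quad q=\Big\lfloor\frac N{2^{J+3}\ell}\Big\rfloor,\quad q_k=2^{J-k}q .$$
For $1\le k\le J$, these choices give
$$q_k\ge q\ge\frac{\sqrt S}{32\ln^2S}\ge2,\qquad \theta\,2^kq_k\ge\frac\lambda{16\ell}. \tag{15}$$

*Step 1: the shape and heights.* A *segment* is a directed path with $\ell$ positions. Take a trunk of length $\ell$ and attach two segments of level $1$ to its hub. Attach two segments of level $k+1$ to the end of each segment of level $k$, until level $J+2$ is reached. Attach $q\ell$ leaves to the end of each bottom segment. This uses at most $2^{J+2}(q+2)\ell\le N$ positions. Attach the remaining positions to the root.

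Choose one chain of segments from level $1$ to level $J+2$, and call it the *spine*. Its $n$th position has height $\min\{n,J\ell+1\}$. The trunk and hub have height $0$. Each segment position off the spine inherits the height of its parent.

For $k\le J$, the branch that leaves the spine at the end of level $k+1$ has $q_k\ell$ leaves. Assign $q_k$ of them to each spine position $n$ in band $k$, and give them height $n$. Their parents have height $n^*$. All remaining positions have height $0$.

*Step 2: many gains are small.* Choose a uniform labelling and an independent uniform $n\in\{1,\dots,J\ell\}$. Let $k$ be the band of $n$, let $g_n$ be the gain at spine position $n$, and put $Y=3-\ln(2^kg_n)$.

Apply Lemma 2 to the $2^k$ segments of each level $k$. The automorphisms of the shape act transitively on these segments and preserve the uniform labelling. Hence each segment has the same expected contribution to (10), and
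$$\mathbb EY\ge3-1/\ln S\ge2.$$
It follows that $\sum_{\tau=0}^\infty\Pr(Y\ge\tau)\ge2>\sum_{\tau=0}^\infty(1+\tau)^{-2}$. So some integer $\tau\ge0$ satisfies
$$\Pr(Y\ge\tau)\ge\eta:=(1+\tau)^{-2}.$$
Since $Y\le3+\ln S$, we also have
$$\eta\ge(4+\ln S)^{-2}. \tag{16}$$

Call a spine position in band $k$ *slow* if its gain is at most $b_k=\mathrm e^{3-\tau}2^{-k}$. The number $X$ of slow positions has mean at least $\eta J\ell$. Put $d=\lceil\eta J\ell/2\rceil$. By Jensen's inequality, a uniform $d$-element subset of $\{1,\dots,J\ell\}$ is entirely slow with probability at least
$$\mathbb E\Big[\Big(\frac{(X-d+1)_+}{J\ell}\Big)^d\Big]\ge(\eta/2)^d .$$
We can therefore fix a $d$-element set $\mathcal I$ such that the event $\mathcal G$, that all its positions are slow, has probability at least $(\eta/2)^d$.

*Step 3: the slow positions can be shared.* Given a labelling, choose independent uniform variables $\omega_n\in\{0,\dots,q_k\}$ for $1\le n\le J\ell$, where $k$ is the band of $n$. Exchange the agent at spine position $n$ with the agent at its $\omega_n$th assigned leaf; the value $0$ means no exchange. These exchanges preserve heights and preserve the uniform distribution on labellings. Hence we can fix a starting labelling for which $\Pr_\omega(\mathcal G)\ge(\eta/2)^d$. The $q_k+1$ agents that can occupy position $n$ form its *pool*.

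Now repeat the following operation for as long as possible. If an unfrozen coordinate $n\in\mathcal I$ takes some value with probability greater than $4/(\eta^2q_k)$, conditional on $\mathcal G$ and the frozen coordinates, freeze it at that value. By Bayes' formula, each operation multiplies the probability of $\mathcal G$ given the frozen coordinates by more than $4/\eta^2$. Thus at most $d/2$ coordinates are frozen.

Let $\mathcal I'$ be the unfrozen part of $\mathcal I$, so that $|\mathcal I'|\ge\eta J\ell/4$. Let $\nu$ be the law of the tree conditional on $\mathcal G$ and the frozen coordinates. Under $\nu$, every position $n\in\mathcal I'$ is always slow. Each member of its pool occupies it with probability at most
$$\frac4{\eta^2q_k}\le\frac12,$$
where the inequality follows from (15) and (16) for large $S_0$.

*Step 4: the rate.* Let $\nu_0$ be the law of the tree under unconditioned $\omega$, and put $\mu=(1-\theta)\nu+\theta\nu_0$. Condition (12) is trivial for agents outside the pools. For any pool member, the left side of (12) is at least $\theta^2/2$, and the expectation on the right is at most one. We can therefore take every $a_n\ge\theta^2/2$, which ensures
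$$Q_k-1\ge Q_k/(3S^2). \tag{17}$$

For $n\in\mathcal I'$, the left side of (12) is at least $\theta/2$. Also $b_k\ge\theta$, because a slow gain occurs at $n$. The expectation on the right is consequently at most
$$\frac{4b_k}{\eta^2q_k}+\frac\theta{q_k}\le\frac{8b_k}{\eta^2q_k}.$$
By (15), for these positions we can also take
$$a_n\ge\frac{\theta\eta^2q_k}{16b_k}\ge\frac{c_1\lambda}{\eta\ell},\qquad c_1=\inf_{\tau\ge0}\frac{\mathrm e^{\tau-3}}{256(1+\tau)^6}>0 .$$
By (16), $c_1\lambda/(\eta\ell)\le1$. Hence
$$\sum_{k=1}^J\ln Q_k\ge\frac{\eta J\ell}4\cdot\frac{c_1\lambda}{2\eta\ell}=\frac{c_1J\lambda}8 .$$
Lemma 3 and (17) give
$$\ln(1/\bar r)\ge J\big(c_1\lambda/8-\ln(3S^2)\big).$$
If $\lambda\ge(48/c_1)\ln S$, the right side is at least $c_1J\lambda/16$. This proves the theorem for $S\ge S_0$.

Finally, a rule of spread $S\in[2,S_0)$ is also a rule of spread $S_0$. After enlarging $C_*$, the case just proved bounds $\ln(1/\bar r)$ below by a constant multiple of $N$. Decreasing $c$ covers this range. ∎

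**Corollary 1.** Let $r_{\rm an}(N,S)$ and $r_{\rm all}(N,S)$ be the suprema of $r(\gamma)$ over the anonymous rules and over all rules of spread $S$, respectively.

(i) $r_{\rm an}(N,S)=S^{-(1+o(1))N/S}$ as $S\to\infty$ and $N/S\to\infty$.

(ii) $r_{\rm all}(N,S)=S^{-\Theta(N/S)}$ for $S\ge2$ and $N\ge C_*S\ln S$.

(iii) For a sequence $S=S(N)$, one has $r_{\rm an}(N,S)\ge N^{-O(1)}$ if and only if $S=\Omega(N)$.

*Proof.* Since $\ln(1/\rho_*)=N\ln S/(S-1)+\ln(4S)$, parts (i) and (ii) follow from Theorems 1–3. If $S=\Omega(N)$, Theorem 1 with spread $\min\{S,N\}$ gives a polynomial rate. If $S/N\to0$ along a subsequence, apply Theorem 2 with the larger spread $\max\{S,N/\ln N\}$. It gives $\ln(1/r_{\rm an})/\ln N\to\infty$ along that subsequence. ∎

The factor $\ln S$ in the exponent $(N/S)\ln S$ comes from choosing the gains from the current topology alone.

**Proposition 1.** For $S>1$, under Assumption 1, there are gains in $[1/S,1]$, determined by the present and past topologies, such that
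$$\|\Phi(t,0)\|_\infty\le2\exp\Big(-\frac{\mathrm e^{-N/S}}{4S}\,t\Big).$$

*Proof.* Simulate (4) from $\xi(0)=\mathbf 1$, with $\gamma_i=1$ when $\xi_{p(i)}<\xi_i$ and $\gamma_i=\theta$ otherwise. The right side is Lipschitz in $\xi$, so this defines causal gains with $\xi(t)=\Phi(t,0)\mathbf 1$.

In the notation of Theorem 1, $\gamma_i=1$ exactly when $R_i>1$. Thus (7) gives $\frac d{dt}\ln z_i\ge(\ln R_i)_+-\theta$. The path to a follower of value $m$ gives $\sum_i(\ln R_i)_+\ge\ln(1/m)$. Hence $V=\sum_i\ln z_i$ satisfies (9) with $E=N/S$, and the rest of that proof applies. ∎

### D. Feedback Gain and Communication Rate

We now return to (1)–(3). Sufficiency uses the following single-follower condition.

*Assumption 3:* The observer errors $\Psi_i=\hat x_i-x_i$ tend to zero for all inputs and initial conditions. There are $P>0$, $\alpha\ge0$ and $\beta>0$, with $\beta\delta>\alpha(w-\delta)$, such that for all $x,x'$ and $e=x-x'$,
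$$e^{\mathsf T}P^{-1}\big(Ae+f(x)-f(x')\big)\le\begin{cases}\alpha\,e^{\mathsf T}P^{-1}e&\text{always},\\ -\beta\,e^{\mathsf T}P^{-1}e&\text{if }B^{\mathsf T}P^{-1}e=0.\end{cases}$$

Conditions of this kind are supplied by Lipschitz-type matrix inequalities such as those in [1]. They do not involve $N$ or $S$.

**Corollary 2.** Suppose Assumptions 1 and 2 hold.

(i) Let $f(x)=Fx$, where $A+F$ has an eigenvalue with positive real part. There is $c_0>0$, depending only on $A+F$ and $w$, such that tracking under every switching signal requires
$$\frac\delta w\,\|BK\|>\frac{c_0}{\bar r(\gamma)}.$$
This holds for every rule and all matrices $K$ and $\bar G$.

(ii) Let $S>1$ and suppose Assumption 3 holds. There are $K_0$ and $C_0$, independent of $N$ and $S$, such that rule (6) with $K=\kappa K_0$ achieves tracking under every switching signal whenever $\kappa\ge C_0/\rho_*$.

In particular, fix $\delta$, $w$ and an agent model satisfying the hypotheses of both parts. The infimum of $\|BK\|$ over tracking designs with anonymous rules is $S^{(1+o(1))N/S}$ as $S,N/S\to\infty$.

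*Proof.* (i) Initialize the observers exactly, and put $\hat A=A+F$. Choose $\mu$ and $v\ne0$ with $H_\mu v=\bar rv$. In each communication interval, run $j$ times through the support of $\mu$, with time shares $\mu$. As $j\to\infty$, the period map of the tracking errors tends to
$$(I\otimes\mathrm e^{\hat A(w-\delta)})\exp\big(\delta(I\otimes\hat A-H_\mu\otimes BK)\big).$$
On the invariant subspace of vectors $v\otimes x$, this acts as $\mathrm e^{\hat A(w-\delta)}\exp(\delta\hat A-\delta\bar rBK)$. If $\delta\bar r\|BK\|\le c_0w$ and $c_0$ is small, this matrix is close to $\mathrm e^{\hat Aw}$, uniformly in $\delta\le w$. Its spectral radius then exceeds one. The same holds for the period map at large finite $j$, so tracking fails.

(ii) Use the norm $|e|=(e^{\mathsf T}P^{-1}e)^{1/2}$. Let $\Pi$ be the corresponding orthogonal projection onto the range of $B$, and choose $K_0$ with $BK_0=\Pi$. Its kernel is $\{e:B^{\mathsf T}P^{-1}e=0\}$. Let $b$ be a Lipschitz constant of $x\mapsto Ax+f(x)$ in this norm.

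Shift a communication interval to $[0,\delta]$, and put
$$v=\max_i|\Pi e_i|,\quad y=\max_i|(I-\Pi)e_i|,\quad X=\max_i|e_i(0)|,\quad \psi=2\kappa\sup_{[0,\delta]}\max_i|\Psi_i|.$$
Theorem 1, with time rescaled by $\kappa$, and variation of constants give
$$v(t)\le2\mathrm e^{-\kappa\rho_*t}X+2\int_0^t\mathrm e^{-\kappa\rho_*(t-s)}\big(bv(s)+by(s)+\psi\big)\,ds.$$
The control does not enter $(I-\Pi)\dot e_i$. Assumption 3 and the Lipschitz bound therefore give
$$y(t)\le\mathrm e^{-\beta t}X+b\int_0^tv(s)\,ds .$$

Below, $C_1,C_2,C_3$ depend only on $b$ and $\delta$. Grönwall's inequality gives $v+y\le C_1(X+\psi)$ on $[0,\delta]$. Substitution yields first
$$v(t)\le2\mathrm e^{-\kappa\rho_*t}X+\frac{C_2(X+\psi)}{\kappa\rho_*},$$
and then
$$\max_i|e_i(\delta)|\le\mathrm e^{-\beta\delta}X+\frac{C_3(X+\psi)}{\kappa\rho_*}.$$
During the interruption, the errors grow by at most $\mathrm e^{\alpha(w-\delta)}$. Since $\beta\delta>\alpha(w-\delta)$, a sufficiently large $C_0$ makes each period contract $X$ by a fixed factor, up to a constant multiple of $\psi$. These terms $\psi$ tend to zero over successive periods. Thus $X\to0$, and the bounds within each period give tracking. ∎

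## IV. Numerical Examples

The values below are evaluations of the proved bounds.

*Example 1:* Let $N=3\ell+1$, and take a trunk of length $\ell$ with two paths of $\ell$ positions attached to its hub. For homogeneous gains $\gamma_i=1$, the three trees in the proof of Lemma 2 give $r\le2^{-\ell}$. For $N=100$, the comparison with Theorem 1 is as follows.

| Gains | Spread | Worst-case rate over all trees |
|---|---|---|
| Homogeneous | $1$ | at most $2^{-33}\approx1.2\times10^{-10}$ |
| Rule (6) | $51$ | at least $1/530604\approx1.9\times10^{-6}$ |
| Rule (6) | $101$ | at least $1/40804\approx2.5\times10^{-5}$ |

No gain in (6) exceeds one, so the improvement comes entirely from lowering gains.

*Example 2:* Take scalar agents with $A=0$, $B=C=1$, $f(x)=\varpi x$ and $K=\kappa$, where $\varpi,\kappa>0$, and initialize the observers exactly. The tracking error is $\mathrm e^{\varpi t}$ times a solution of (4), evaluated at $\kappa$ times the accumulated communication time. Tracking under every signal therefore holds if $\delta/w>\varpi/(\kappa r)$ and fails if $\delta/w<\varpi/(\kappa r)$.

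For $N=100$ and $\kappa/\varpi=10^6$, homogeneous coupling fails even with uninterrupted communication. With rule (6), a communication rate of $0.531$ suffices at spread $51$, and $0.041$ suffices at spread $101$.

## V. Conclusions

Under arbitrary switching among directed trees, the best anonymous coupling of spread $S$ has rate $S^{-(1+o(1))N/S}$ as $S,N/S\to\infty$, and an affine function of subtree size attains it. For $S\ge2$ and $N\ge C_*S\ln S$, agent labels can improve the exponent by at most a constant factor. Memory of past topologies removes the factor $\ln S$. For unstable linear agents, the limits on topology-dependent gains hold for every feedback and observer matrix in (2)–(3). The leading constant for label-dependent rules and the trade-off under a prescribed dwell time are not determined here.
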